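# Kullback Distance and Autologistic Discrimination at Bounded Width: Three Regimes and a Sharp Critical Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Azencott (2014) conjectured that a highly discriminating biomarker signature can be found by maximizing $KL/\sqrt d$, where $KL$ is the symmetrized Kullback distance between two autologistic models on $d$ sites. We determine what this distance guarantees when the models are known and have bounded width, meaning that their local conditional probabilities stay away from 0 and 1.

The answer depends on a bound $\rho$ on the spectral spread of the two interaction matrices. Over all numbers of sites, the supremum of the Bayes error given $KL\ge K$ is $e^{-\Theta(K)}$ for fixed $\rho<1$, has exact order $\sqrt{(\log K)/K}$ for $\rho=1$, and equals $1/2$ for $\rho>1$. The critical rate follows from a dimension-free inequality of Carbery–Wright type for critical Ising models.

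For candidate signatures of length at most $D$, each having $\rho\le1$ or no more cliques than sites, maximizing $KL/\sqrt d$ gives a vanishing error whenever some candidate has error $e^{-\omega(\sqrt D)}$. This threshold is sharp even for independent sites, and below it the population form of the conjecture fails.

*Key words:* autologistic distribution; Ising model; Bayes error; Kullback distance; anti-concentration; signature selection.

## 1. Introduction

To discriminate between two groups of binarized mass spectra, Kong and Azencott (2014) fit a pair of autologistic distributions $\pi^+,\pi^-$ to each of several thousand candidate signatures. They retain the candidate whose likelihood ratio separator performs best. Since performance is costly to evaluate, they propose the substitute criterion $norKL=KL(\pi^+,\pi^-)/\sqrt d$, and conjecture that maximizing it serves about the same purpose. Their experiments show a positive correlation between the two criteria, which is strongest at high performance.

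Divergences have long been used as substitutes for error probabilities (Kailath, 1967). A small Kullback distance always forces a large error. The converse can fail, because a large distance may be produced by a rare event. General reverse inequalities (Sason and Verdú, 2016) involve the largest log-likelihood ratio, which can be of order $d$ for autologistic models. Comparisons that avoid this quantity require special structure, as for the Gaussian mixtures studied by Jia, Polyanskiy and Wu (2023).

The closest result we know for Ising models is due to Dagan and others (2021). For bounded width and zero external fields, their Corollary 1 yields a test with error $O(\log d)\exp(-\kappa\|A^+-A^-\|_F^2)$, where $A^\pm$ are the interaction matrices. However, $KL$ can diverge while $\|A^+-A^-\|_F$ stays bounded. Dimension-free functional inequalities hold when the spectrum of the interaction matrix lies in an interval of fixed length $\rho<1$ (Bauerschmidt and Bodineau, 2019; Eldan, Koehler and Zeitouni, 2022). At $\rho=1$ they fail, and covariance eigenvalues can be of order $\sqrt d$ (see Chen and others, 2024).

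In this paper we show that, at bounded width, the Kullback distance still controls the error at $\rho=1$, with no dependence on $d$. We find the exact order of the worst error, including its logarithmic factor, and show that all such control disappears for $\rho>1$ (Proposition 3). We then identify the normalizations which restore control (Proposition 4), and obtain a sharp guarantee for the selection rule of Kong and Azencott (Proposition 5). All results concern known distributions, so estimation errors play no role.

## 2. Autologistic Models and Discrimination Performance

### 2.1 Width and Spread

We recode a binary vector $x$ as $\sigma=2x-1\in\{-1,1\}^d$. A function of degree at most 2 on this cube has a unique extension to $\mathbb R^d$ of the form
$$F(x)=\tfrac12x^{\top}Nx+v\cdot x+a,$$
with $N$ symmetric and zero on the diagonal. Gradients and Hessians refer to this extension. Under a product distribution with mean vector $m$, the expectation of $F$ is $F(m)$.

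The *width* of $F$ is $\max_s(|v_s|+\sum_t|N_{st}|)$. It equals half the largest change of $F$ caused by flipping one spin. It bounds both $\|N\|_{op}$ and the partial derivatives of $F$ on $[-1,1]^d$.

An autologistic distribution can be written
$$\pi(\sigma)\propto\exp\left(\tfrac12\sigma^{\top}A\sigma+h\cdot\sigma\right),$$
where $A$ is symmetric with zero diagonal. In the parameters of Kong and Azencott, $A_{st}=-\theta_{s,t}/4$ and $h_s=-\theta_s/2-\sum_t\theta_{s,t}/4$. The width of $\pi$ is that of $\log\pi$. The *spread* of $\pi$ is the difference between the largest and smallest eigenvalues of $A$.

Fix a width bound $\lambda>1$ for the whole paper. Let $\mathcal P(\rho)$ be the set of pairs $(\pi^+,\pi^-)$, on any common number of sites, whose widths are at most $\lambda$ and whose spreads are at most $\rho$. A *clique* of the pair is a set $\{s,t\}$ with $A^+_{st}\ne0$ or $A^-_{st}\neq0$.

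For example, the pair fitted by Kong and Azencott to early and late colorectal cancer has 18 sites, 2 cliques, widths at most 2.15, and spreads 0 and 0.85.

The letters $C$ and $\kappa$ denote positive constants which may change from line to line. They depend only on $\lambda$, and on any parameter displayed as a subscript.

### 2.2 Overlap and Kullback Distance

The optimal separator is $f=\log(\pi^+/\pi^-)$. With ties broken arbitrarily, its average probability of correct decision is
$$PERF=1-\varepsilon/2,\qquad\text{where}\quad \varepsilon=\sum_\sigma\min\{\pi^+(\sigma),\pi^-(\sigma)\}.$$
We call $\varepsilon$ the *overlap* and $B=\log(1/\varepsilon)$ the *error exponent*. With $\mathsf D$ denoting relative entropy,
$$KL=\mathsf D(\pi^+\|\pi^-)+\mathsf D(\pi^-\|\pi^+)=E_{\pi^+}f-E_{\pi^-}f .$$
The Pinsker and Bretagnolle–Huber inequalities (Tsybakov, 2009, Section 2.4) give
$$(1-\varepsilon)^2\le KL/4,\qquad B\le KL/2+\log2. \tag{1}$$
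Over independent blocks of sites, $KL$ is additive and $B$ is subadditive.

We seek inequalities in the direction opposite to (1). A width bound is needed for this. Indeed, on a single site with frequencies $1/2$ and $\delta\to0$, one has $KL\to\infty$ and $\varepsilon\to1/2$.

## 3. Two Inequalities for Quadratic Separators

### 3.1 The Gradient of the Separator on the Overlap

The first inequality needs no bound on the spread. It shows that $f$ is rather flat where the two models overlap.

**Proposition 1.** *Let $\pi^+,\pi^-$ have width at most $\lambda$, and let $M=A^+-A^-$. Then*
$$\sum_\sigma\sqrt{\pi^+(\sigma)\pi^-(\sigma)}\;\exp\left\{\kappa\left(|\nabla f(\sigma)|^2+\|M\|_F^2\right)\right\}\le1 .$$

**Proof:** See Appendix A.

In particular $\varepsilon\le\exp(-\kappa\|M\|_F^2)$. This removes the factor $\log d$ from the testing bound quoted in the introduction, and allows external fields.

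### 3.2 Gaussian Decomposition

We use the Hubbard–Stratonovich decomposition, as in Bauerschmidt and Bodineau (2019). Choose $\gamma$ such that $A+\gamma I$ is positive semidefinite, and let $R=(A+\gamma I)^{1/2}$. For $\sigma\sim\pi$ and an independent standard Gaussian vector $G$, put $Y=R\sigma+G$.

The joint density of $(\sigma,Y)$ is proportional to $\exp\{-|y|^2/2+(Ry+h)\cdot\sigma\}$. Hence, given $Y=y$, the spins are independent with mean vector $m(y)$, and $Y$ has density $e^{-V}$, where
$$m(y)=\tanh(Ry+h),\qquad V(y)=\tfrac12|y|^2-\sum_s\log\cosh (Ry+h)_s+\text{constant}. \tag{2}$$
Except in Appendix A, we take the smallest admissible $\gamma$. If $\pi$ has spread at most $\rho$, then $0\preceq R^2\preceq\rho I$, and
$$\nabla^2V=(I-R^2)+R\,\mathrm{diag}(m_s^2)\,R. \tag{3}$$

### 3.3 Anti-Concentration up to the Critical Point

**Proposition 2.** *Let $\pi$ have spread at most $\rho\le1$ and arbitrary external field. Let $f$ be a polynomial of degree at most 2 whose Hessian has operator norm at most $2\lambda$, and put $\Phi=|f|+|\nabla f|^2$. Suppose that $0<p<1$, that $\tau\ge\log(5/p)$, and that*
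$$P\{\Phi(m(Y))<\tau\}>p .$$
*Then*
$$E\,\Phi(m(Y))\le C\min\left\{\frac{\tau}{p^2},\ \frac{\tau}{1-\rho},\ \tau+\sqrt{d\tau}\right\},$$
*where the middle term is omitted if $\rho=1$.*

**Proof:** See Appendix B.

The first bound has the form of the inequality of Carbery and Wright (2001) for quadratic polynomials of log-concave vectors. By (3), $Y$ is log-concave. Their theorem does not apply, however, because $f(m(y))$ is not a polynomial in $y$.

We follow their method, also used by Nazarov, Sodin and Volberg (2003), of reducing to a line segment. The additional observation is that the last term of (3) controls the nonlinearity of $m$. Along every segment, $m$ is within bounded mean square Euclidean distance of an affine map, whatever the dimension.

## 4. Discrimination Errors at a Given Kullback Distance

Define the worst overlap
$$\varepsilon_\rho(K)=\sup\{\varepsilon:\ (\pi^+,\pi^-)\in\mathcal P(\rho),\ KL\ge K\}.$$
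Our main result is the following.

**Proposition 3.** *For every $K\ge2$:*

*(a) If $0\le\rho<1$, then $\;2^{-K-1}\le\varepsilon_\rho(K)\le\exp\{1-\kappa(1-\rho)K\}$.*

*(b) At $\rho=1$,*
$$\kappa\sqrt{\frac{\log K}{K}}\le\varepsilon_1(K)\le C\sqrt{\frac{\log K}{K}} .$$

*(c) If $\rho>1$, then $\varepsilon_\rho(K)=1$.*

**Proof:** See Appendix C.

Thus, to certify a small error $\delta$ in every dimension, the required Kullback distance has order $\log(1/\delta)$ for fixed $\rho<1$, and order $\delta^{-2}\log(1/\delta)$ for $\rho=1$. For $\rho>1$, no distance certifies any fixed advantage over random guessing.

The lower bound in (b) comes from the critical Curie–Weiss model tested against the uniform distribution. Up to constants, this is therefore the worst pair in $\mathcal P(1)$.

## 5. Normalization of the Kullback Distance

Beyond the critical point, the size of the model must enter the bound. The relevant size is the number of cliques.

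**Proposition 4.** *Let $\pi^+\neq\pi^-$ have width at most $\lambda$, with $d$ sites and at most $c$ cliques.*

*(a) Whatever the spreads,*
$$B\ge\kappa\,\frac{KL^2}{KL+c}.$$
*Conversely, for every $\rho>1$, $K\ge1$ and integer $c\ge0$, some pair in $\mathcal P(\rho)$ with at most $c$ cliques has $KL\ge K$ and $B\le C_\rho\{1+K^2/(K+c)\}$.*

*(b) If $c\le d$, or if both spreads are at most 1, then*
$$1+B\ge\kappa\,norKL^2 .$$
*Under either hypothesis, this becomes false if the normalization $\sqrt d$ is replaced by $d^\alpha$ with $\alpha<1/2$.*

*(c) For every $\rho>1$, every $\eta>0$ and all large $d$, some pair in $\mathcal P(\rho)$ on $d$ sites has $norKL\ge\kappa_{\rho,\eta}\sqrt d$ and $PERF\le1/2+\eta$.*

**Proof:** See Appendix D.

Kong and Azencott motivated the factor $\sqrt d$ by weakly correlated sites. By Proposition 3(a), models with a fixed spread bound below 1 need no normalization. The exponent $1/2$ is nevertheless the right one in two other situations: critical models, and strongly correlated models with about as many cliques as sites.

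## 6. Signature Selection by Normalized Kullback Distance

Kong and Azencott rank the sites by the ratio of their activation frequencies in the two groups. A candidate signature consists of the $d^+$ highest and $d^-$ lowest ranked sites, with $1\le d^\pm\le H$, together with some cliques formed by dependent sites. For two known product distributions there are no such cliques, and the candidate models are the exact marginals. We call these candidates the *ranked family*.

For any finite family of pairs, let $B_*$ be the largest error exponent. The subscript $sel$ refers to a pair maximizing $norKL$.

**Proposition 5.** *(a) Suppose that every pair in the family has width at most $\lambda$, has at most $D$ sites, and satisfies one of the two hypotheses of Proposition 4(b). Then*
$$B_{sel}\ge\kappa\,B_*^2/D-C .$$

*(b) Let $1\le r\le H$ be integers and let $0<\alpha\le1$. There are two product distributions on $D=2H$ sites, with all frequencies in $[1/4,3/4]$, whose ranked family has a unique maximizer of $norKL$ and satisfies*
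$$B_*\ge\kappa\alpha\sqrt{rH}-1,\qquad B_{sel}\le\alpha r+\log2,\qquad PERF_{sel}\le\tfrac12+\sqrt{\alpha r/8}.$$

**Proof:** See Appendix E.

Taking $\alpha=1$ in (b) gives $B_{sel}\le C(1+B_*)^2/D$, so (a) is sharp up to constants. The selected error tends to zero when $B_*/\sqrt D\to\infty$, and no fixed lower bound on $B_*/\sqrt D$ suffices.

Now take $r=1$, and let $\alpha\to0$ with $\alpha\sqrt H\to\infty$. The selected performance tends to $1/2$, while the best performance tends to 1. This disproves the conjecture, read as a general statement about known models.

## 7. Conclusion

For autologistic models of bounded width, the Kullback distance certifies discrimination performance independently of dimension exactly when the spread bound is at most 1. The guarantee is exponential below this value, and has order $\sqrt{(\log K)/K}$ at it.

The criterion $KL/\sqrt d$ is a valid certificate for models with spread at most 1, and for models with no more cliques than sites. As a selection rule among such models, it loses a factor of order $D/B_*$ in the error exponent in the worst case.

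Our constants are not optimized, so these results do not assess the numerical quality of the rule for signatures of 10 to 30 biomarkers.

# Appendix

We repeatedly use the variational inequality
$$E_\mu F\le\mathsf D(\mu\|P)+\log E_Pe^F. \tag{4}$$

## A. The Gradient of the Separator on the Overlap

**Proof of Proposition 1.**

*Step 1: a lower bound on relative entropy.* Let $\nu,\pi$ be autologistic with widths at most $\Lambda$. Let $F=\log(\nu/\pi)$ have Hessian $N$. We claim that
$$\mathsf D(\nu\|\pi)\ge\kappa_\Lambda\left(E_\nu|\nabla F(\sigma)|^2+\|N\|_F^2\right). \tag{5}$$
Daskalakis, Kandiros and Yao (2025) use the Gaussian decomposition in a related way, to bound the curvature of the pseudo-likelihood from below.

Apply Section 3.2 to $\nu$ with $\gamma=\Lambda+1$, so that $R^2\succeq I$. Attach $Y=R\sigma+G$ to $\pi$ as well, with the same $R$. Given $Y=y$, the two conditional laws of $\sigma$ are the product law $\nu_y$ with mean $m=m(y)$, and $\pi_y\propto\nu_ye^{-F}$. By the chain rule,
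$$\mathsf D(\nu\|\pi)\ge E_\nu\,\mathsf D(\nu_Y\|\pi_Y),\qquad \mathsf D(\nu_y\|\pi_y)=F(m)+\log E_{\nu_y}e^{-F}.$$

Put
$$v_s=1-m_s^2,\qquad z=\nabla F(m),\qquad \eta=\frac1{4\Lambda+4},\qquad m'_s=m_s-\eta v_sz_s .$$
Since $|z_s|\le2\Lambda$, we have $|m'_s-m_s|\le v_s/2\le1-|m_s|$. So there is a product law $\nu'$ with mean $m'$. Bounding relative entropy by $\chi^2$ in each coordinate gives $\mathsf D(\nu'\|\nu_y)\le\eta^2\sum_sv_sz_s^2$. Since $\|N\|_{op}\le2\Lambda$, we also have
$$F(m')\le F(m)-(\eta-\Lambda\eta^2)\sum_sv_sz_s^2 .$$
By (4), $\log E_{\nu_y}e^{-F}\ge-F(m')-\mathsf D(\nu'\|\nu_y)$. Therefore
$$\mathsf D(\nu\|\pi)\ge\tfrac34\eta\,T,\qquad T=\sum_sE_\nu\left[v_s\,(\partial_sF(m))^2\right]. \tag{6}$$

Because $R^2\succeq I$, we may realize $RY+h$ as $\zeta+G'$, where $G'$ is standard Gaussian and independent of $(\sigma,\zeta)$. Given $\sigma$, each $\zeta_s$ is Gaussian with variance $\Lambda$ and with mean at most $2\Lambda+1$ in absolute value. Choose $C_\Lambda$ such that $P(|\zeta_s|>C_\Lambda\mid\sigma)\le1/4$.

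Given $(\sigma,\zeta)$, the $m_s$ are independent. When $|\zeta_s|\le C_\Lambda$, both $E[v_s\mid\sigma,\zeta]$ and $\mathrm{Var}(m_s\mid\sigma,\zeta)$ exceed some $\kappa_0>0$ depending only on $\Lambda$. As $\partial_sF(m)$ does not involve $m_s$,
$$E\left[v_s(\partial_sF(m))^2\mid\sigma,\zeta\right]\ge E[v_s\mid\sigma,\zeta]\sum_tN_{st}^2\,\mathrm{Var}(m_t\mid\sigma,\zeta).$$
The bounds on $|\zeta_s|$ and $|\zeta_t|$ hold together with probability at least $1/2$. Hence
$$T\ge\tfrac12\kappa_0^2\|N\|_F^2 .$$

Next, $E[v_s\mid\sigma]\ge3\kappa_0/4$, and $E[(\partial_sF(\sigma))^2\mid Y]=(\partial_sF(m))^2+\sum_tN_{st}^2v_t$. Hence
$$\tfrac34\kappa_0\,E_\nu|\nabla F(\sigma)|^2\le\sum_sE_\nu\left[v_s(\partial_sF(\sigma))^2\right]\le T+\|N\|_F^2 .$$
The last two displays and (6) prove (5). We may assume $\kappa_\Lambda\le1$.

*Step 2: tilting by the squared gradient.* The function $|\nabla f(\sigma)|^2$ has degree at most 2. Flipping $\sigma_s$ changes it by at most $\sum_t2|M_{st}|\cdot4\lambda\le16\lambda^2$, so its width is at most $8\lambda^2$.

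Let $\Lambda=\lambda+8\lambda^2$ and $a=\kappa_\Lambda/4$. The probability distribution
$$\nu=Z^{-1}\sqrt{\pi^+\pi^-}\;e^{a|\nabla f|^2}$$
is autologistic with width at most $\Lambda$. The functions $\log(\nu/\pi^-)$ and $\log(\nu/\pi^+)$ differ by $f$. Apply (5) to both, and use $|x|^2+|x'|^2\ge|x-x'|^2/2$:
$$2aE_\nu|\nabla f|^2-2\log Z=\mathsf D(\nu\|\pi^+)+\mathsf D(\nu\|\pi^-)\ge2a\left(E_\nu|\nabla f|^2+\|M\|_F^2\right).$$
Thus $Z\le\exp(-a\|M\|_F^2)$, which is the assertion. ∎

Let $\mu=\min(\pi^+,\pi^-)/\varepsilon$. Since $\mu\le\sqrt{\pi^+\pi^-}/\varepsilon$, Proposition 1 and Jensen's inequality give
$$E_\mu|\nabla f(\sigma)|^2+\|M\|_F^2\le CB. \tag{7}$$

## B. Anti-Concentration up to the Critical Point

**Proof of Proposition 2.** Let $\Omega=\{y:\Phi(m(y))<\tau\}$, which is an open set. Note that $\tau\ge1$. Taylor's formula gives, for all $x,x'\in\mathbb R^d$,
$$\Phi(x)\le3\Phi(x')+C|x-x'|^2. \tag{8}$$

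*Step 1: reduction to a segment.* The localization lemma of Lovász and Simonovits (1993) states the following. If $\varphi_1,\varphi_2$ are integrable lower semicontinuous functions on $\mathbb R^d$ with positive integrals, then there are affine maps $y:[0,1]\to\mathbb R^d$ and $\ell:[0,1]\to[0,\infty)$ such that
$$\int_0^1\ell(u)^{d-1}\varphi_i(y(u))\,du>0,\qquad i=1,2.$$

Fix any $K<E\,\Phi(m(Y))$. Apply the lemma to $(1_\Omega-p)e^{-V}$ and $(\Phi\circ m-K)e^{-V}$. Write $m(u)$ for $m(y(u))$. We obtain a probability $Q$ on an interval, with density $e^{-W(u)}\propto\ell(u)^{d-1}e^{-V(y(u))}$, such that
$$Q\{\Phi(m(u))<\tau\}>p,\qquad E_Q\Phi(m(u))>K. \tag{9}$$

Discard any endpoint where the density vanishes. Then $W$ is smooth and convex, and attains its minimum. After an affine change of the variable $u$, we may assume that the minimum is at $0$ and that $W(0)=0$.

Let $\dot y$ be the constant derivative of $y(u)$, and let $z=R\dot y$. By (2), $m_s'(u)=(1-m_s(u)^2)z_s$. By (3) and the convexity of $-\log\ell$,
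$$|m'(u)-z|^2=\sum_sm_s^4z_s^2\le\sum_sm_s^2z_s^2\le\dot y^{\top}\nabla^2V\,\dot y\le W''(u). \tag{10}$$

*Step 2: the mean vector is nearly affine.* We need three facts about $W$:
$$|u|\le1+W(u),\qquad E_Q|W'|\le2,\qquad E_Q[uW'(u)]\le1. \tag{11}$$
For the first, convexity gives
$$1\ge|u|\int_0^1e^{-xW(u)}dx\ge\frac{|u|}{1+W(u)}.$$
The second holds because $e^{-W}$ is unimodal with maximum 1. The third follows by integration by parts, the boundary terms being nonpositive.

Put $\Delta(u)=m(u)-m(0)-uz$. For $u>0$, (10) gives $|\Delta(u)|\le\int_0^u\sqrt{W''}$, and $W'\ge0$ on $[0,u]$. Apply the Cauchy–Schwarz inequality, first with weight 1 and then with weight $1+W'$. The case $u<0$ is symmetric, and we obtain
$$|\Delta(u)|^2\le uW'(u),\qquad|\Delta(u)|^2\le\left(|u|+W(u)\right)\log\left(1+|W'(u)|\right). \tag{12}$$
In particular $E_Q|\Delta|^2\le1$.

Let
$$\Omega'=\{u:\ \Phi(m(u))<\tau,\ |W'(u)|\le4/p\}.$$
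By (9), (11) and Markov's inequality, $Q(\Omega')\ge p/2$. On $\Omega'$, the second bound in (12) gives
$$|\Delta(u)|^2\le(1+2W(u))\log(5/p)\le2\tau(1+W(u)).$$

*Step 3: the bound $\tau/p^2$.* Consider the two polynomials of degree at most 2
$$q_1(u)=f(m(0)+uz),\qquad q_2(u)=|\nabla f(m(0)+uz)|^2 .$$
By (8) and Step 2,
$$|q_1(u)|+q_2(u)\le C\tau(1+W(u))\qquad\text{on }\Omega'. \tag{13}$$

Remez's inequality states that a polynomial $q$ of degree at most 2 satisfies $\sup_J|q|\le(4|J|/|J'|)^2\sup_{J'}|q|$, for every bounded interval $J$ and every measurable $J'\subset J$ of positive Lebesgue measure $|J'|$.

Let $N_i=\sup_{[-1,1]}|q_i|$, and suppose that $N_i>0$. For an integer $j\ge0$, consider the set $\Omega'\cap\{j\le W<j+1\}$. By (11) it lies in $[-j-2,j+2]$, and by (13) we have $|q_i|\le C\tau(j+2)$ on it. Its Lebesgue measure is therefore at most $C(j+2)^{3/2}\sqrt{\tau/N_i}$. The density of $Q$ on this set is at most $e^{-j}$, so
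$$\frac p2\le Q(\Omega')\le C\sqrt{\frac\tau{N_i}}\sum_{j\ge0}(j+2)^{3/2}e^{-j}.$$
Hence $N_i\le C\tau/p^2$, which also holds when $N_i=0$.

It follows that $|q_i(u)|\le C(1+u^2)\tau/p^2$ for all $u$. By (11), the density of $Q$ is at most $e^{1-|u|}$. Using (8) once more,
$$K<E_Q\Phi(m(u))\le3E_Q(|q_1|+q_2)+CE_Q|\Delta|^2\le C\tau/p^2 .$$
Letting $K$ increase to $E\,\Phi(m(Y))$ proves the first bound.

*Step 4: the other two bounds.* We use the Prékopa–Leindler argument of Maurey (1991). Let $\chi(x)=x^2/2-\log\cosh x$, so that $\chi''=\tanh^2$. Up to an affine function,
$$V(y)=\tfrac12y^{\top}(I-R^2)y+\sum_s\chi\left((Ry+h)_s\right).$$

If two reals $x,x'$ have midpoint $\bar x$ and distance $l$, then
$$\chi(x)+\chi(x')-2\chi(\bar x)=\int\tanh^2(w)\left(\tfrac l2-|w-\bar x|\right)_+dw\ge\frac{l^2}{16}\tanh^2\frac l8 .$$
Indeed, the set where $|w-\bar x|\le l/4$ and $|w|\ge l/8$ has measure at least $l/4$. The last expression is at least $\kappa\min(l,2)^4\ge\kappa|\tanh x-\tanh x'|^4$. Since $m$ is 1-Lipschitz, we deduce that
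$$V(y)+V(y')-2V\left(\tfrac{y+y'}2\right)\ge\tfrac{1-\rho}4|m(y)-m(y')|^2+\tfrac\kappa d|m(y)-m(y')|^4 .$$

Let $r(y)=\inf_{y'\in\Omega}|m(y)-m(y')|$ and $\Psi=(1-\rho)r^2/4+\kappa r^4/d$. For all $y,y'$,
$$e^{\Psi(y)-V(y)}\cdot1_\Omega(y')e^{-V(y')}\le e^{-2V((y+y')/2)} .$$
The Prékopa–Leindler inequality yields $Ee^{\Psi(Y)}\cdot P(Y\in\Omega)\le1$. Thus $E\Psi(Y)\le\log(1/p)\le\tau$, and
$$E\,r(Y)^2\le C\min\left\{\tau/(1-\rho),\ \sqrt{d\tau}\right\}.$$
Finally, (8) gives $\Phi(m(y))\le3\tau+Cr(y)^2$. ∎

## C. Discrimination Errors at a Given Kullback Distance

**Proof of Proposition 3.**

*Step 1: transferring the overlap to $Y$.* Take a pair in $\mathcal P(\rho)$ with $\rho\le1$. Let $P$ be the joint law of $(\sigma,Y)$ in the Gaussian decomposition of $\pi^+$. Let $\tilde P$ have density $\min(1,e^{-f(\sigma)})/\varepsilon$ with respect to $P$. Under $\tilde P$, the law of $\sigma$ is $\mu$. The density is at most $e^B$, so (4) gives
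$$\tilde EF\le B+\log Ee^F. \tag{14}$$

Write $m=m(Y)$ and $\xi=\sigma-m$. Under $P$ and given $Y$, the coordinates of $\xi$ are independent and centered. Hoeffding's lemma gives $E[e^{z\cdot\xi}\mid Y]\le e^{|z|^2/2}$ for every vector $z$.

Let $b=1/(12\lambda)$ and $a=8b^2$, so that $a\|M\|_{op}^2\le1/4$. With $G'$ an independent standard Gaussian vector,
$$Ee^{a|M\xi|^2}=Ee^{\sqrt{2a}\,G'\cdot M\xi}\le Ee^{a|MG'|^2}\le e^{2a\|M\|_F^2}.$$

The decoupling inequality (Vershynin, 2018, Theorem 6.1.1) states that $E\varphi(\xi^{\top}M\xi)\le E\varphi(4\xi^{\top}M\xi')$. Here $\varphi$ is convex, $M$ has zero diagonal, $\xi$ has independent centered coordinates, and $\xi'$ is an independent copy of $\xi$. Applied given $Y$, it yields
$$Ee^{\pm b\,\xi^{\top}M\xi}\le Ee^{a|M\xi|^2}\le e^{2a\|M\|_F^2}.$$

By (14) and (7), both $\tilde E|M\xi|^2$ and $\tilde E|\xi^{\top}M\xi|$ are at most $C(1+B)$. Since $\nabla f(m)=\nabla f(\sigma)-M\xi$, (7) then gives $\tilde E|\nabla f(m)|^2\le C(1+B)$.

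Hoeffding's lemma also shows that
$$E\exp\left\{|\nabla f(m)\cdot\xi|-\tfrac12|\nabla f(m)|^2\right\}\le2 ,$$
so $\tilde E|\nabla f(m)\cdot\xi|\le C(1+B)$ by (14). Moreover,
$$\tilde Ee^{|f(\sigma)|}=\varepsilon^{-1}\sum_\sigma\max(\pi^+,\pi^-)\le2/\varepsilon,$$
so $\tilde E|f(\sigma)|\le B+\log2$. The identity
$$f(m)=f(\sigma)-\nabla f(m)\cdot\xi-\tfrac12\xi^{\top}M\xi$$
now gives $\tilde E\,\Phi(m)\le C(1+B)$.

By Markov's inequality, we can choose $\tau=C(1+B)\ge\log(10/\varepsilon)$ such that $\tilde P\{\Phi(m)<\tau\}>1/2$. Consequently
$$P\{\Phi(m)<\tau\}>\varepsilon/2 .$$

*Step 2: the upper bounds.* We have $\mathsf D(\pi^+\|\pi^-)=Ef(\sigma)=Ef(m)\le E\,\Phi(m)$. Apply Proposition 2 with $p=\varepsilon/2$, and then exchange the roles of $\pi^+$ and $\pi^-$. This gives
$$KL\le C\min\left\{\frac{1+B}{\varepsilon^2},\ \frac{1+B}{1-\rho},\ 1+B+\sqrt{d(1+B)}\right\}. \tag{15}$$

The middle term gives the upper bound in (a). The upper bound in (b) is immediate when $\varepsilon\le1/K$. Otherwise $B\le\log K$, and the first term gives $\varepsilon^2\le C(\log K)/K$.

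*Step 3: independent sites.* A site with frequencies $3/4$ and $1/4$ has widths below 1, overlap $1/2$, and $KL=\log3>1$. Taking $\lceil K\rceil$ independent copies proves the lower bound in (a).

*Step 4: the critical example.* The estimates in this step and the next are classical for the Curie–Weiss model (Ellis and Newman, 1978).

On $n$ sites, let $X=\sum_s\sigma_s$. Take $\pi^-$ uniform and $\pi^+=\pi^-e^{X^2/(2n)}/Z$. Then $A^+_{st}=1/n$ for $s\ne t$, so $\pi^+$ has width below 1 and spread exactly 1.

Let $\mathcal I(u)=\sum_{k\ge1}u^{2k}/\{2k(2k-1)\}$. On $[-1,1]$,
$$u^4/12\le \mathcal I(u)-u^2/2\le u^4/5 .$$
For $|j|\le n$ with $j\equiv n \pmod 2$, we have $\pi^-(X=j)\le e^{-n\mathcal I(j/n)}$. For $|j|\le n/2$, Stirling's formula shows that this probability has exact order $n^{-1/2}e^{-n\mathcal I(j/n)}$.

Summing over $j$ shows that $Z$ has exact order $n^{1/4}$. For large $n$, it follows that $\pi^+(X=j)\ge\kappa n^{-3/4}$ whenever $|j|\le n^{3/4}$ and $j\equiv n\pmod2$. Also $f\le0$ whenever $|X|\le\frac12\sqrt{n\log n}$. Hence, for large $n$,
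$$KL=\frac{E_{\pi^+}X^2-n}{2n}\ge\kappa\sqrt n,\qquad\varepsilon\ge\pi^+(f\le0)\ge\kappa\,n^{-1/4}\sqrt{\log n}. \tag{16}$$
Taking $n=\lceil CK^2\rceil$ proves the lower bound in (b).

*Step 5: the supercritical example.* Fix $1<\beta<\min(\rho,\lambda)$, and let $m_*\in(0,1)$ solve $m_*=\tanh(\beta m_*)$. For fixed $b>0$ and $0<\delta\le\beta/2$, define on $n$ sites
$$\pi^+\propto\exp\left(\frac{\beta X^2}{2n}+\frac{bX}n\right),\qquad\pi^-\propto\pi^+e^{-\delta T},\qquad T=\frac{(X-nm_*)^2}n .$$
The spreads are $\beta$ and $\beta-2\delta$. Both widths are at most $\beta+b/n$. So the pair belongs to $\mathcal P(\rho)$ for large $n$.

By a one-dimensional Gaussian integral, $\pi^+$ is a mixture of laws of independent spins with common mean $\tanh y$. The mixing density is proportional to
$$\exp\{-n\psi(y)+by/\beta\},\qquad\psi(y)=y^2/(2\beta)-\log\cosh y .$$
The function $\psi$ has exactly two minima $\pm\beta m_*$, both nondegenerate. Laplace's method gives
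$$P(y<0)\to w:=\frac1{1+e^{2bm_*}},\qquad nE\left[(y-\beta m_*)^2\mid y>0\right]\to\frac1{\psi''(\beta m_*)} .$$

Now $E[T\mid y]=n(\tanh y-m_*)^2+1-\tanh^2y$. Thus $E[T\mid y<0]\ge nm_*^2$. For large $n$, we also have $E[T\mid y>0]\le C_\beta$, where $C_\beta=2+1/\psi''(\beta m_*)$.

Let $Z=E_{\pi^+}e^{-\delta T}\le1$. Then $\min(\pi^+,\pi^-)\ge\pi^+e^{-\delta T}$, and $\mathsf D(\pi^+\|\pi^-)=\delta E_{\pi^+}T+\log Z$. Applying Jensen's inequality given $y>0$, we obtain for large $n$
$$\varepsilon\ge Z\ge(1-2w)e^{-\delta C_\beta},\qquad KL\ge\tfrac12\delta wm_*^2\,n. \tag{17}$$
Choose $b$ large and $\delta$ small, so that the first bound is as close to 1 as desired. Letting $n\to\infty$ then proves (c). ∎

## D. Normalization of the Kullback Distance

**Proof of Proposition 4.**

*The inequality in (a).* By (7), some configuration $\sigma^0$ satisfies $|\nabla f(\sigma^0)|^2+\|M\|_F^2\le CB$. Let $S_1$ be the set of sites belonging to a clique, so that $|S_1|\le2c$.

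A site $s\notin S_1$ is independent of all other sites under both models. Its contribution to $KL$ is
$$(h_s^+-h_s^-)(\tanh h_s^+-\tanh h_s^-)\le(\partial_sf(\sigma^0))^2 .$$

The contribution of $S_1$ is at most the oscillation of $f$ over configurations that agree with $\sigma^0$ outside $S_1$. The matrix $M$ has at most $2c$ nonzero entries. So for these configurations, Taylor's formula gives
$$|f(\sigma)-f(\sigma^0)|\le2\sqrt{2c}\left(|\nabla f(\sigma^0)|+\|M\|_F\right).$$
Therefore
$$KL\le C\left(B+\sqrt{cB}\right). \tag{18}$$
One of the two terms on the right is at least $KL/2$. In either case $B\ge\kappa KL^2/(KL+c)$.

*The converse in (a).* Use (17) with $b=1$ and $\delta=\beta/2$. There are an integer $n_0\ge1$ and a number $0<a\le1$, depending on $\rho$ and $\lambda$, with the following property. For each $n\ge n_0$, there is a pair in $\mathcal P(\rho)$ on $n$ sites with $KL\ge an$ and $B\le C_\rho$.

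Put $n=\lfloor\min(\sqrt c,\,ac/K)\rfloor$. If $n<n_0$, then $c\le C_\rho K$. In this case the independent sites of Appendix C, Step 3, give $B\le2K\le C_\rho K^2/(K+c)$.

If $n\ge n_0$, then $K\le c$. Take $k=\lceil K/(an)\rceil$ independent copies of the pair on $n$ sites. This preserves widths and spreads, and gives $KL\ge K$. The number of cliques is at most
$$kn^2/2\le(n^2+Kn/a)/2\le c .$$
Finally,
$$B\le C_\rho k\le C_\rho\left(1+\frac K{\sqrt c}+\frac{K^2}c\right)\le C_\rho\left(1+\frac{K^2}{K+c}\right).$$

*Part (b).* Under either hypothesis, (18) or (15) gives
$$KL\le C\left\{1+B+\sqrt{d(1+B)}\right\}.$$
We also have $KL\le\max f-\min f\le4\lambda d$. Use the first bound when $1+B\le d$, and the second otherwise. In both cases $KL\le C\sqrt{d(1+B)}$.

It remains to rule out $d^\alpha$ with $\alpha<1/2$. For spreads at most 1, the pair in (16) has $KL\ge\kappa\sqrt d$ and $B\le C\log d$. For $c\le d$, take the pair in (17) and add $n^2-n$ independent sites which are uniform under both models. Then $c\le d=n^2$, the distance $KL$ is at least a constant multiple of $\sqrt d$, and $B$ stays bounded.

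*Part (c).* This is (17), with $b$ and $\delta$ chosen so that $\varepsilon\ge1-2\eta$. ∎

## E. Signature Selection by Normalized Kullback Distance

**Proof of Proposition 5.**

*Part (a).* Let $KL_*$ be the Kullback distance of a pair with exponent $B_*$. By (1), $KL_*^2\ge2B_*^2-4$. Proposition 4(b) then gives
$$1+B_{sel}\ge\kappa\,norKL_{sel}^2\ge\kappa\,KL_*^2/D\ge\kappa(2B_*^2-4)/D .$$

*Part (b).* A site with frequencies $(1+a)/2$ and $(1-a)/2$ contributes $2a\log\{(1+a)/(1-a)\}$ to $KL$. As $a$ runs through $[0,1/2]$, this increases continuously from 0 to $\log3>1$.

Take $H$ independent sites of this form, each more frequent under $\pi^+$. Let $r$ of them contribute $\alpha$ each, and let the others contribute $\alpha'=\frac\alpha2\sqrt{r/H}$ each. Add $H$ further sites with the roles of the two groups exchanged.

On each side, the ranking selects the $r$ stronger sites first. So the candidate $(d^+,d^-)$ has $KL=J(d^+)+J(d^-)$, where
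$$J(x)=\alpha\min(x,r)+\alpha'(x-r)_+ .$$
We have $J(x)\le\alpha\sqrt{rx}$ for $1\le x\le H$, with equality only at $x=r$. This is clear for $x\le r$. For $x>r$, it follows from
$$\alpha\sqrt{rx}-\alpha r=\frac{\alpha\sqrt r\,(x-r)}{\sqrt x+\sqrt r}>\alpha'(x-r).$$
Consequently
$$norKL\le\alpha\sqrt r\;\frac{\sqrt{d^+}+\sqrt{d^-}}{\sqrt{d^++d^-}}\le\alpha\sqrt{2r},$$
and $norKL=\alpha\sqrt{2r}$ exactly when $d^+=d^-=r$.

The selected pair thus has $KL=2\alpha r$, and (1) gives the stated bounds on $B_{sel}$ and $PERF_{sel}$. The candidate $d^+=d^-=H$ has $KL\ge2H\alpha'=\alpha\sqrt{rH}$. By (15) with $\rho=0$, its error exponent is at least $\kappa\alpha\sqrt{rH}-1$. ∎
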